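# The Exact Price of Unknown Heteroscedasticity in Sparse Partially Linear Models with Increasing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse partially linear models whose error variance is an unknown function of all the covariates. In fixed dimension, not knowing this function costs nothing to first order. We determine the cost when the dimension $d$ grows with the sample size $n$. Suppose that the linear covariates are Gaussian and that the log-variance is $L$-Lipschitz. If $d^{k-1}\ll n\ll d^k$, up to logarithmic factors, then the smallest worst-case ratio of asymptotic risk to the semiparametric efficiency bound is exactly $\exp(L^2/k)$. Efficient estimation is therefore possible if and only if $\log d=o(\log n)$. Bounds on higher derivatives of the log-variance do not change the answer. A single estimator selects the correct model, is asymptotically normal, and attains the constant for all $k$, $L$ and linear contrasts. Its analysis rests on a new form of Gaussian concentration: after subtracting a function with $O(d^{k-1})$ parameters, a 1-Lipschitz function concentrates with variance $1/k$ in place of $1$.

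## 1. Introduction

### 1.1 Background

Let $(X_i,T_i,Y_i)$, $i=1,\dots,n$, be independent observations from
$$
Y=X'\beta+f(T)+\epsilon,\qquad E(\epsilon\mid X,T)=0,\qquad E(\epsilon^2\mid X,T)=v(X,T).\tag{1}
$$
Here $X\in\mathbb R^d$, $T\in[0,1]$, the function $f$ is smooth, and $\beta$ is supported on a set $S$ of size $q$. For constant $v$, Cheng, Zhang and Shang (2015) showed that a partial spline with an adaptive LASSO penalty finds $S$ and estimates $\beta_S$ efficiently, even when $d$ grows as $o(n^{1/3})$. They left open the case in which $v$ depends on $(X,T)$.

The classical benchmark for that case is due to Chamberlain (1992). When $S$ is known, the efficient information $\mathcal I$ for $\beta_S$ is given by
$$
u'\mathcal Iu=\inf_{c(\cdot)}E\left[\frac{\{u'X_S-c(T)\}^2}{v(X,T)}\right],\qquad u\in\mathbb R^q.\tag{2}
$$
For fixed $d$, the covariance $\mathcal I^{-1}$ can be attained without knowing $v$. See Carroll (1982) and Robinson (1987) for linear models, and Ma, Chiou and Wang (2006) for model (1).

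### 1.2 Efficiency with Increasing Dimension

Efficiency results with many covariates typically take $v$ to be parametric or to depend on a low-dimensional index (Wagener and Dette, 2013; Ma and Zhu, 2013). Another approach seeks the best weights within a chosen class (Young and Shah, 2024). Recent work treats computational questions (Compton and Schramm, 2026) and testing with a learned covariance (Zhou and Zhang, 2026).

Some loss is to be expected without such structure. Klaassen (1987) showed that efficient estimation requires a consistent estimate of the efficient influence function. Robins and Ritov (1997) argued that classical bounds mislead when covariates are numerous, and modeled this by dropping smoothness assumptions. To our knowledge, the attainable variance has not been determined for any nonparametric class of smooth variance functions when $d$ grows polynomially in $n$.

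We determine it for Gaussian covariates and an $L$-Lipschitz log-variance. Ignoring logarithms in the conditions, we show that:

1. if $n\ll d^k$, every estimator loses a factor $\exp(L^2/k)$ against (2) in the worst case;
2. if $n\gg d^{k-1}$, one estimator loses at most this factor, for every contrast.

For $L=1$, the factor is $2.72$ when $n\ll d$. It falls to $1.65$, $1.40$ and $1.28$ as $n$ passes $d$, $d^2$ and $d^3$.

A staircase at integer powers of $d$ is known for the squared prediction error of kernel regression (Ghorbani et al., 2021), where it comes from orthogonal projection onto polynomials. Efficiency depends on exponential moments of the error in $\log v$, which such projections do not control. The main step is therefore a nonlinear approximation result, Theorem 2.

Its proof uses the known principle that Gaussian polynomials are approximately functions of a few nearly Gaussian polynomials (De and Servedio, 2014; see also Kane, 2017, and Herry, Malicet and Poly, 2024). We prove the version we need. What we add is that the Lipschitz condition survives this decomposition, and improves by a factor $\sqrt j$ in each coordinate of degree $j$.

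Section 2 defines the estimator and Section 3 states the results. Sections 4 and 5 discuss computation and limitations. All proofs are in Section 6.

## 2. Method

For $k\ge1$ and $S\subset\{1,\dots,d\}$, let $\mathcal V(k,S)$ be the linear span of the polynomials on $\mathbb R^d$ of degree less than $k$ and the coordinates $x_j$, $j\in S$. Let $\mathcal G_r(k,S)$ consist of the step functions
$$
x\mapsto G\big(1\{P_1(x)>0\},\dots,1\{P_r(x)>0\}\big),\qquad P_l\in\mathcal V(k,S),\quad G:\{0,1\}^r\to\mathbb R .
$$

Let $N$ be the largest even integer not exceeding $n/\log n$, and put
$$
K=\lceil n^{2/3}\rceil,\qquad M=\lfloor(\log n)^{1/4}\rfloor,\qquad k_n=\max\{k:(d+1)^{k-1}\le n/(\log n)^{10}\}.
$$
We use two partitions of $[0,1]$: one into $K$ equal *cells*, and one into $M^3$ equal *bins*. Steps 1 and 2 use only the first $N$ observations.

**Step 1 (selection).** Sort by $T$, form $N/2$ disjoint consecutive pairs, and take differences within pairs, in the spirit of Yatchew (1997). Let $\tilde\beta$ minimize
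$$
N^{-1}\|\Delta Y-\Delta X\,b\|^2+\lambda_n\|b\|_1,\qquad \lambda_n=(\log d)(\log n)/\sqrt n .
$$
Set $\hat S=\{j:|\tilde\beta_j|>1/\log n\}$. Regress $Y$ on $X_{\hat S}$ and the cell indicators by least squares, and call the residuals $\tilde\epsilon_i$.

**Step 2 (weights).** For a bin $I$ containing $N_I$ observations, define
$$
\hat\Psi_I(\omega)=\frac1{N_I}\sum_{T_i\in I}\big\{\min(\tilde\epsilon_i^2,M^3)\,\omega(X_i)^2-2\omega(X_i)\big\}.
$$
Minimize $\hat\Psi_I(\omega)+r/M$ over $r\ge0$ and $\omega\in\mathcal G_r(k_n,\hat S)$ with $M^{-1}\le\omega\le M$. For $t\in I$, let $\hat\omega(\cdot,t)$ be the minimizer.

**Step 3 (estimation).** On the other $n-N$ observations, regress $Y$ on $X_{\hat S}$ and the cell indicators by weighted least squares, with weights $\hat\omega(X_i,T_i)$. The fitted coefficients, with zeros outside $\hat S$, form $\hat\beta$.

The criterion in Step 2 comes from the identity $v\omega^2-2\omega=v(\omega-1/v)^2-1/v$.

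## 3. Statistical Theory

Fix $L>0$ and $B>3$. Let $d=d_n\ge2$ and $1\le q=q_n\le d$. We assume throughout that
$$
q(\log d)^2\le n^{1-c_0}\quad\text{for some }c_0>0\text{ and all large }n.\tag{3}
$$
This allows $d>n$, and it holds automatically if $d\le n^{1-c}$ for some $c>0$. Label the covariates so that $S=\{1,\dots,q\}$. The estimator does not use this labeling. Let $\mathcal P_n$ be the set of laws that satisfy (1) and the following conditions.

- **R1.** $T$ is uniform on $[0,1]$. Given $T=t$, $X\sim N(\mu(t),R)$. The eigenvalues of $R$ lie in $[1/B,B]$, and $\|R^{-1/2}\{\mu(t)-\mu(t')\}\|\le B|t-t'|$.
- **R2.** $E(\epsilon^4\mid X,T)\le Bv(X,T)^2$.
- **R3.** The function $h=\log v$ satisfies $|Eh(X,T)|\le B$ and
$$|h(x,t)-h(x',t')|\le L\|R^{-1/2}(x-x')\|+B|t-t'|.$$
- **R4.** $f$ is absolutely continuous with $\int_0^1 (f')^2\le B^2$. Also $|\beta_j|\ge1/B$ for $j\in S$, and $\beta_j=0$ otherwise.

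For any sequence of nonzero contrasts $a=a_n\in\mathbb R^q$, define the minimax relative risk
$$
\mathcal R_n(b)=\inf_{\hat\vartheta}\sup_{P\in\mathcal P_n}E_P\min\left\{b,\ \frac{n(\hat\vartheta-a'\beta_S)^2}{a'\mathcal I^{-1}a}\right\},
$$
where the infimum is over all estimators and $\mathcal I$ depends on $P$. As is usual in efficiency theory, the truncation is removed last:
$$
\mathcal R_*=\lim_{b\to\infty}\liminf_n\mathcal R_n(b),\qquad \mathcal R^*=\lim_{b\to\infty}\limsup_n\mathcal R_n(b).
$$

### 3.1 Lower Bound

**Theorem 1.** *Fix $k\ge1$. If $n(\log n)^{k+1}=o(d^k)$, then $\mathcal R_*\ge\exp(L^2/k)$.*

*The bound still holds if $R=I$, $\mu=0$ and $f=0$ are known. For any fixed $m\ge2$ and $\eta>0$, it also holds if we require in addition that the $x$-derivatives of $h$ of orders $2,\dots,m$ have operator norm at most $\eta$.*

### 3.2 Concentration after Removing Few Parameters

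For $X\sim N(0,I_d)$ and a centered 1-Lipschitz function $h$, the Gaussian concentration inequality states that
$$
Ee^{\theta h(X)}\le e^{\theta^2/2},\qquad\theta\in\mathbb R.\tag{4}
$$
The next theorem divides the exponent by $k$.

**Theorem 2.** *For every $k\ge1$ and $\Lambda,\eta>0$ there is an integer $r=r(k,\Lambda,\eta)$ with the following property. Let $d$ and $S$ be arbitrary, let $X\sim N(0,I_d)$, and let $h$ be 1-Lipschitz with $Eh(X)=0$. Then there is $g\in\mathcal G_r(k,S)$ with $|g|\le r$ such that*
$$
E\big[\ell^2e^{\alpha g}e^{\theta(h-g)}\big]\le(1+\eta)\,e^{\theta^2/(2k)}\,E\big[\ell^2e^{\alpha g}\big]\tag{5}
$$
*for all $|\alpha|,|\theta|\le\Lambda$ and all affine functions $\ell\in\mathcal V(k,S)$.*

*Remark.* Taking $\ell=1$ and $\alpha=0$ gives $Ee^{\theta(h-g)}\le(1+\eta)e^{\theta^2/(2k)}$. Since $r$ does not depend on $d$, the function $g$ has $O(d^{k-1})$ parameters when $k\ge2$.

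The Hermite projection of $h$ cannot take the place of $g$. For example, let $k=2$ and $h=\operatorname{sign}(x_1)(|x_1|-s)_+$. After its linear projection is removed, $h$ has slope $1-2\Phi(-s)$ at infinity. For large $s$ and then large $\theta$, the exponent is therefore close to $\theta^2/2$ in ratio, whereas (5) requires $\theta^2/4$.

### 3.3 Oracle Properties and the Exact Bound

**Theorem 3.** *Fix $k\ge1$ and suppose that $(d+1)^{k-1}\le n/(\log n)^{10}$ for all large $n$. Under every sequence $P_n\in\mathcal P_n$, the estimator of Section 2 has the following properties.*

*(a) Sparsity: $P_n(\hat S=S)\to1$.*

*(b) Asymptotic normality: there are random positive definite matrices $V_n$ such that, for every sequence of nonzero contrasts $a$,*
$$
\sqrt n\,a'(\hat\beta_S-\beta_S)\big/\sqrt{a'V_na}\ \xrightarrow{d}\ N(0,1).
$$

*(c) Variance bound: $V_n\preceq\{\exp(L^2/k)+o_P(1)\}\,\mathcal I^{-1}$.*

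*Consequently $\mathcal R^*\le\exp(L^2/k)$.*

Theorems 1 and 3 together give the main result.

**Corollary 1.**

*(a) If the dimension conditions of Theorems 1 and 3 hold with the same $k$, then*
$$\mathcal R_*=\mathcal R^*=\exp(L^2/k).$$

*(b) In particular, if $\log n/\log d\to\kappa\in[0,\infty)$ and $\kappa$ is not a positive integer, then*
$$
\mathcal R_*=\mathcal R^*=\exp\left(\frac{L^2}{\lfloor\kappa\rfloor+1}\right).
$$

*(c) The semiparametric bound is uniformly attainable, in the sense that $\mathcal R^*\le1$, if and only if $\log d=o(\log n)$.*

For example, $d\asymp n^{0.3}$ is within the range allowed by Cheng, Zhang and Shang (2015). Unknown heteroscedasticity then costs exactly the factor $e^{L^2/4}$, even if $q=1$. The corollary also shows that $1/k$ in Theorem 2 cannot be reduced, since the proof of Theorem 3 would then contradict Theorem 1.

## 4. Computation and Tuning

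All tuning parameters depend only on $n$ and $d$, so the procedure adapts to $L$, $B$, $R$, $\mu$ and $S$. Steps 1 and 3 require a LASSO fit and two least squares fits. Step 2 is a search over the partitions of the sample generated by polynomial thresholds. This search is finite but of superpolynomial size. The estimator establishes that the bound is attainable, and we do not claim that it is practical.

## 5. Discussion

In increasing dimension, part of a smooth variance function behaves like an unobserved random effect. Theorem 2 shows that, on the log scale, this part is sub-Gaussian with variance $L^2/k$. Theorem 1 shows that it can be Gaussian with that variance. The price is thus $Ee^{\lambda Z}\,Ee^{-\lambda Z}=e^{\lambda^2}$, where $\lambda^2=L^2/k$ and $Z\sim N(0,1)$.

Several questions remain open. The exact constant uses the Gaussian design, so the compactly supported designs of Cheng, Zhang and Shang (2015) are not covered. When $n$ is within a logarithmic factor of $d^k$, we only place the risk between $e^{L^2/(k+1)}$ and $e^{L^2/k}$. The constant refers to model (1), in which the shape of the error law is unknown, and it may be smaller if that shape is known. Finally, the proof of Theorem 2 gives no explicit bound on $r$, and we do not know whether the constant can be attained in polynomial time.

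## 6. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $d$ or $q$. Matrix norms are operator norms.

### Proof of Theorem 1

Take $R=I$, $\mu=0$, $f=0$ and $\|a\|=1$, and pad $a$ with zeros to a vector in $\mathbb R^d$. Fix $\delta\in(0,1)$ and positive constants $\tau,y_0,A,\lambda$ with $\lambda^2(k+2\delta)<L^2$. With $Z\sim N(0,1)$, put
$$
g(z)=\tau\tanh(z/\tau),\qquad w_0=Ee^{-\lambda g(Z)}\ge1 .
$$

*Step 1: random variance functions.* Let $U=a'x$ and $p=\lfloor(d-1)/k\rfloor$. Let $\xi=(\xi^1,\dots,\xi^k)\in(\mathbb R^p)^k$ be the coordinates of $x$ in $kp$ orthonormal directions orthogonal to $a$. Let $\Theta$ be a $k$-tensor with $p^k$ independent standard normal entries. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\delta,\delta]$ and vanishes outside $[-2\delta,2\delta]$. Define
$$
Q(x)=p^{-k/2}\langle\Theta,\xi^1\otimes\cdots\otimes\xi^k\rangle,\qquad
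h_\Theta=\lambda\,g(Q)\,\chi(\|\nabla Q\|^2-k)\,\chi(\|\xi\|^2/p-k).
$$

A union bound over nets of the $k$ unit spheres shows that, with probability tending to one, $|\langle\Theta,u_1\otimes\cdots\otimes u_k\rangle|\le C\sqrt p$ for all unit vectors $u_l$. On $\{\|\xi\|^2\le(k+2)p\}$, the $j$th derivative of $Q$ then has operator norm $O(p^{(1-j)/2})$ for $j\ge1$. Hence all derivatives of the two arguments of $\chi$ are $O(p^{-1/2})$ on that set, and $h_\Theta$ vanishes off it. For each fixed $j\ge1$ we obtain
$$
\sup_x\|\nabla^jh_\Theta(x)\|\le\lambda\|g^{(j)}\|_\infty(k+2\delta)^{j/2}+o(1).\tag{6}
$$
For $j=1$ this is eventually less than $L$. For $j\ge2$ it is $O(\tau^{1-j})+o(1)$, which meets the additional smoothness requirement when $\tau$ is large.

*Step 2: their values on the sample.* Given $x$, the squared norm of the $l$th block of $\nabla Q$ is distributed as $(\chi^2_p/p)\prod_{j\ne l}(\|\xi^j\|^2/p)$. Chi-square tail bounds therefore give, with probability at least $1-Cne^{-cp}\to1$,
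$$
h_\Theta(X_i)=\lambda g(Q(X_i))\quad\text{for all }i\le n.\tag{7}
$$
Given the covariates, $(Q(X_i))_{i\le n}\sim N(0,\Gamma)$, where $\Gamma_{ij}=\prod_l(\langle\xi_i^l,\xi_j^l\rangle/p)$.

We use Theorem 5.62 of Vershynin (2012). It states that if $W_1,\dots,W_n$ are independent isotropic vectors in $\mathbb R^D$, $D\ge n$, with $\|W_i\|^2=D$, then $\tilde\Gamma=(\langle W_i,W_j\rangle/D)_{ij}$ satisfies
$$
E\|\tilde\Gamma-I\|\le C\Big(\log n\cdot E\max_i\sum_{j\ne i}\tilde\Gamma_{ij}^2\Big)^{1/2}.
$$
Take $W_i=\bigotimes_l(\sqrt p\,\xi_i^l/\|\xi_i^l\|)$. Concentration on the sphere gives $E\max_{i\neq j}\tilde\Gamma_{ij}^2\le C(\log n/p)^k$, so the bound is $C\{n(\log n)^{k+1}/p^k\}^{1/2}\to0$. Also $\|\xi_i^l\|^2/p\to1$ in probability, uniformly in $i$ and $l$. Thus there are numbers $e_n\to0$ with
$$
P(\|\Gamma-I\|\le e_n)\to1.\tag{8}
$$

By (7) and (8), $(h_\Theta(X_1),h_\Theta(X_2))$ converges in law to two independent copies of $\lambda g(Z)$. Since $h_\Theta$ is bounded, a first and second moment calculation gives $E_Xh_\Theta\to0$ and $E_Xe^{-h_\Theta}\to w_0$ in probability. Call $\Theta$ *good* if the tensor bound of Step 1 holds, $|E_Xh_\Theta|\le B$, and $E_Xe^{-h_\Theta}\ge w_0-\delta$. Then $\Theta$ is good with probability tending to one.

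Let $v=e^{h_\Theta}$. The variable $U$ is standard normal and independent of $X-Ua$, and $v$ depends only on $X-Ua$. So (2) gives $\mathcal Ia=E_X(1/v)\,a$, and
$$
a'\mathcal I^{-1}a=1/E_Xe^{-h_\Theta}.\tag{9}
$$

*Step 3: error laws.* Let $\phi_v$ be the $N(0,v)$ density, and set
$$
\bar p(y)=E\phi_{\exp\{\lambda g(Z)\}}(y),\qquad s=\int_{-y_0}^{y_0}y^2\bar p(y)\,dy,\qquad \psi_1(y)=s^{-1}y\,\bar p(y)1\{|y|\le y_0\}.
$$
Then $\psi_1$ is odd, $\int y\psi_1=1$ and $\int\psi_1^2/\bar p=1/s$. Choose a bounded even function $\psi_2$, supported in $[-y_0,y_0]$, with $\int\psi_2=0$ and $\int y^2\psi_2=1$.

Let $\beta^0$ be the indicator vector of $S$, and let $\beta=\beta^0+\theta a$ with $|\theta|\le A/\sqrt n$. Given the covariates, let $Y-X'\beta^0$ have density
$$
\phi_v+\theta U\psi_1+\theta^2U^2\psi_2\qquad\text{if }|U|\le\log n,\tag{10}
$$
and law $N(\theta U,v)$ otherwise.

Since $v\in[e^{-\lambda\tau},e^{\lambda\tau}]$, (10) is a probability density for large $n$. It has mean $\theta U$, variance $v$, and fourth central moment $3v^2+o(1)$. For good $\Theta$, the resulting law therefore belongs to $\mathcal P_n$. Note that the perturbation in (10) does not depend on $v$.

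*Step 4: the Bayes risk.* Give $\sqrt n\,\theta$ the prior density $A^{-1}\cos^2\{\pi z/(2A)\}$ on $[-A,A]$, independently of $\Theta$. An estimator $\hat\vartheta$ gives $\hat\theta=\hat\vartheta-a'\beta^0$, which we may project onto the range of $\theta$. Then $n(\hat\theta-\theta)^2\le4A^2$. For $b\ge4A^2e^{\lambda\tau}$, (9) shows that the maximal risk is at least
$$
(w_0-\delta)\,nE(\hat\theta-\theta)^2-o(1),
$$
where the expectation is over $\Theta$, $\theta$ and the data.

By (7), replacing each $v(X_i)$ by $\exp\{\lambda g(Q(X_i))\}$ changes the joint law by $o(1)$ in total variation. At a further cost of $o(1)$, we condition on $\|\Gamma-I\|\le e_n$ and $\max_i|U_i|\le\log n$. This event involves only the covariates. Given the covariates, we can now write
$$
Q(X_i)=\sqrt{1-e_n}\,Z_i+\zeta_i,
$$
where the $Z_i$ are independent standard normals and $\zeta\sim N(0,\Gamma-(1-e_n)I)$ is independent of them. Each $\zeta_i$ has conditional variance at most $2e_n$.

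Reveal $\zeta$ to the statistician. Given $\zeta$ and the covariates, the variables $Y_i-X_i'\beta^0$ are independent, with densities
$$
\bar p_i+\theta U_i\psi_1+\theta^2U_i^2\psi_2 .
$$
Here $\bar p_i$ is $\bar p$ with $Z$ replaced by $\sqrt{1-e_n}\,Z+\zeta_i$. On $[-y_0,y_0]$, the $\bar p_i$ are uniformly bounded below and converge to $\bar p$ in probability. By dominated convergence, the Fisher information for $\theta$ is
$$
E\sum_{i=1}^nU_i^2\int\frac{(\psi_1+2\theta U_i\psi_2)^2}{\bar p_i+\theta U_i\psi_1+\theta^2U_i^2\psi_2}=n\{1/s+o(1)\},
$$
uniformly in $\theta$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the average Fisher information plus the information of the prior. The latter is $n\pi^2/A^2$. Hence
$$
\mathcal R_*\ge\frac{w_0-\delta}{1/s+\pi^2/A^2}.
$$
Let $A,y_0\to\infty$, so that $s\to Ee^{\lambda g(Z)}$. Then let $\tau\to\infty$, $\delta\to0$ and $\lambda\uparrow L/\sqrt k$. The bound tends to $e^{L^2/k}$. $\square$

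### A Lemma on Gaussian Polynomials

We use standard facts about the Hermite chaoses $\mathcal H_j$ (Nourdin and Peccati, 2012, Chapter 2). Each $F\in\mathcal H_j$ is $I_j(\mathsf f)$ for a symmetric $j$-tensor $\mathsf f$, and $EF^2=j!\|\mathsf f\|^2$. On polynomials of bounded degree, the $L^p$ norms with $2\le p<\infty$ are equivalent, uniformly in $d$. For $F\in\mathcal H_j$ and $W$ with square integrable gradient,
$$
jE[FW]=E\langle\nabla F,\nabla W\rangle.\tag{11}
$$
Writing $\tilde\otimes_m$ for the symmetrized contraction over $m$ indices, the product formula gives
$$
\langle\nabla I_i(\mathsf f),\nabla I_j(\mathsf g)\rangle=\sum_{m=1}^{i\wedge j}m\,m!\binom im\binom jm I_{i+j-2m}(\mathsf f\,\tilde\otimes_m\mathsf g).\tag{12}
$$

Fix dimensions $d_n$ and a free ultrafilter on the positive integers, and write $\operatorname{Lim}$ for limits along it. For a sequence $F=(F_n)$ of functions of $X\sim N(0,I_{d_n})$, put $\|F\|_*=\operatorname{Lim}\|F_n\|_2$.

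A *chaos sequence of degree $j\ge1$* is an $L^2$-bounded sequence with $F_n\in\mathcal H_j$. Call it *primitive* if $\operatorname{Lim}E[F_nU_nV_n]=0$ for all chaos sequences $U$ and $V$ whose degrees sum to $j$. Every chaos sequence of degree one is primitive.

**Lemma 1.**

*(a) If $F$ and $G$ are primitive of degrees $i$ and $j$, then $\|\langle\nabla F,\nabla G\rangle-jE[FG]\|_*=0$.*

*(b) Finitely many primitive sequences have a centered, jointly Gaussian limit law.*

*(c) Let each $h_n$ be centered and 1-Lipschitz, and let $\delta>0$. There are primitive sequences $P_1,\dots,P_\nu$ and a fixed polynomial $\Pi$ such that $\|h-\Pi(P_1,\dots,P_\nu)\|_*\le\delta$.*

*Proof.* (a) Let $F_n=I_i(\mathsf f_n)$ and $G_n=I_j(\mathsf g_n)$. For $1\le m<i$,
$$E[F_nI_m(\mathsf u)I_{i-m}(\mathsf v)]=i!\langle\mathsf f_n,\mathsf u\otimes\mathsf v\rangle.$$
Choose maximizing unit tensors $\mathsf u,\mathsf v$ for each $n$. They may be taken symmetric because $\mathsf f_n$ is. Primitivity then says that $\mathsf f_n$, viewed as a $d_n^m\times d_n^{i-m}$ matrix, has operator norm tending to zero.

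It follows that $\operatorname{Lim}\|\mathsf f_n\tilde\otimes_m\mathsf g_n\|=0$ whenever $m<i$, and by symmetry whenever $m<j$. Only the term $m=i=j$ of (12) can survive. This term is the constant $jE[F_nG_n]$, and $E[F_nG_n]=0$ if $i\neq j$.

(b) This is the argument of Nualart and Ortiz-Latorre (2008). Let $Z$ have the limit law and let $C_{lm}=EZ_lZ_m$. By (11) and (a),
$$E[Z_l\varphi(Z)]=\sum_mC_{lm}E\,\partial_m\varphi(Z)$$
for $\varphi(z)=e^{iu'z}$. Solving this differential equation for the characteristic function gives $Z\sim N(0,C)$.

(c) We show by induction on $j$ that each chaos sequence of degree $j$ is a $\|\cdot\|_*$-limit of polynomials in primitive sequences, each of degree at most $j$ in $x$. The case $j=1$ is immediate.

Modulo null sequences, the chaos sequences of degree $j$ form a Hilbert space, being an ultraproduct of Hilbert spaces. Let $\pi_j$ denote projection onto $\mathcal H_j$. The primitive sequences form the orthogonal complement of the sequences $\pi_j(UV)$ with $\deg U+\deg V=j$. It therefore suffices to approximate each $\pi_j(UV)$.

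This sequence differs from $UV$ by bounded constants and chaos sequences of lower degree. The induction hypothesis approximates those chaos sequences, as well as $U$ and $V$. The approximations of $U$ and $V$ also converge in $L^4$, by equivalence of norms, so their products approximate $UV$. This completes the induction.

Finally, $\sum_jj\|\pi_jh_n\|_2^2=E\|\nabla h_n\|^2\le1$. So $h_n$ is within $J^{-1/2}$ of its expansion up to degree $J$, uniformly in $n$. $\square$

### Proof of Theorem 2

Suppose that the theorem fails for some $k,\Lambda,\eta$. Then for each $n$ there is a triple $(d_n,S_n,h_n)$ for which no $g\in\mathcal G_n(k,S_n)$ with $|g|\le n$ satisfies (5). Write $\mathcal V_n=\mathcal V(k,S_n)$. Apply Lemma 1(c) with a small $\delta$, depending only on $\Lambda$ and $\eta$.

Call a primitive sequence *low* if its terms lie in $\mathcal V_n$, and *high* if they are orthogonal to $\mathcal V_n$. A primitive sequence of degree at least two is low or high. One of degree one is the sum of a low and a high sequence.

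After splitting and applying Gram–Schmidt, we may assume that $P_1,\dots,P_\nu$ are orthonormal in the limit and that each is low or high. Let $j_l$ be the degree of $P_l$. If $P_l$ is high, then $j_l\ge k$.

Let $(H,Z)$ have the limit law of $(h_n,P_{1,n},\dots,P_{\nu,n})$. By Lemma 1(b), $Z=(Z_{\rm lo},Z_{\rm hi})\sim N(0,I_\nu)$. Put $G(z)=E(H\mid Z=z)$. Then $\|H-G(Z)\|_2\le\delta$.

*Step 1: $G$ is $k^{-1/2}$-Lipschitz in the high coordinates.* Fix $u\in\mathbb R^\nu$ and let $F=\sum_lu_lP_l/j_l$. By Lemma 1(a), in the sense of $\|\cdot\|_*$,
$$
\langle\nabla P_l,\nabla F\rangle\to u_l,\qquad\|\nabla F\|^2\to\sigma_u^2:=\sum_lu_l^2/j_l .
$$
For a smooth, compactly supported $\varphi$, (11) gives
$$
E\big[h\,\varphi(P)\,u'P\big]=E\big[\varphi(P)\langle\nabla h,\nabla F\rangle\big]+\sum_lE\big[h\,\partial_l\varphi(P)\langle\nabla P_l,\nabla F\rangle\big].
$$
Pass to the limit and use $\|\nabla h_n\|\le1$. This yields
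$$
\big|E\big[G(Z)\{\varphi(Z)\,u'Z-\partial_u\varphi(Z)\}\big]\big|\le\sigma_u\,E|\varphi(Z)| .
$$
With $\gamma$ the standard normal density on $\mathbb R^\nu$, this reads $|\int G\,\partial_u(\varphi\gamma)|\le\sigma_u\int|\varphi\gamma|$. Every test function has the form $\varphi\gamma$, so the distributional derivative $\partial_uG$ is bounded by $\sigma_u$.

Hence $G$ has a version with $|G(z+u)-G(z)|\le\sigma_u$ for all $z$ and $u$. If $u$ is supported on the high coordinates, then $\sigma_u\le\|u\|/\sqrt k$.

*Step 2: the approximating function.* Let $\bar G=E(H\mid Z_{\rm lo})$. Partition the range of $Z_{\rm lo}$ by finitely many coordinate thresholds, and let $\tilde G(Z_{\rm lo})$ be the conditional mean of $H$ given this partition. Choose the partition so that $\|\tilde G-\bar G\|_2\le\delta$.

Put $g_n=\tilde G(P_{{\rm lo},n})$. For all large $n$, we have $g_n\in\mathcal G_n(k,S_n)$ and $|g_n|\le n$. So $g_n$ violates (5) for some $\alpha_n,\theta_n$ and $\ell_n$, which we normalize by $E\ell_n^2=1$.

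Let $\alpha$ and $\theta$ be the limits of $\alpha_n$ and $\theta_n$, and adjoin the limit $U$ of $\ell_n$ to $(H,Z)$. The function $\tilde G$ is bounded and almost everywhere continuous, and (4) gives uniform integrability. Therefore
$$
E\big[U^2e^{\alpha\tilde G+\theta(H-\tilde G)}\big]\ge(1+\eta)\,e^{\theta^2/(2k)}E\big[U^2e^{\alpha\tilde G}\big].\tag{13}
$$

*Step 3: the contradiction.* The linear part of $\ell_n$ is primitive and low. By Lemma 1(b), $(Z,U)$ is jointly Gaussian and $Z_{\rm hi}$ is independent of $(Z_{\rm lo},U)$. Condition on $(Z_{\rm lo},U)$ and apply (4) in the high coordinates, using Step 1. We get
$$
E\big[U^2e^{\alpha\bar G+\theta(G-\bar G)}\big]\le e^{\theta^2/(2k)}E\big[U^2e^{\alpha\bar G}\big].\tag{14}
$$

The variable $H$ satisfies (4), and by Jensen's inequality so do $G$, $\bar G$ and $\tilde G$. Also, $U$ is Gaussian with $EU^2=1$. By $|e^x-e^y|\le|x-y|(e^x+e^y)$ and Hölder's inequality, replacing $(G,\bar G)$ by $(H,\tilde G)$ changes each side of (14) by at most $C_\Lambda\delta$. By the Cauchy–Schwarz inequality,
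$$E[U^2e^{\alpha\tilde G}]\ge1/E[U^2e^{-\alpha\tilde G}]\ge1/C_\Lambda .$$
So (13) and (14) are incompatible if $2C_\Lambda^2\delta<\eta$. $\square$

### Lemmas for Theorem 3

Fix a sequence $P_n\in\mathcal P_n$ and assume the dimension condition of Theorem 3. Write $E_t$ for expectation given $T=t$. By R1 and R3, $|E_th|\le C$. By (4), each moment of $v$ and of $1/v$ is bounded uniformly in $t$. With $\bar v=\exp\{(\log n)^{3/4}\}=n^{o(1)}$, we also have
$$
P(v>\bar v\mid T=t)\le\exp\{-c(\log n)^{3/2}\}.\tag{15}
$$
Two applications of the Cauchy–Schwarz inequality give, for affine $\ell$,
$$
cE_t\ell^2\le E_t[v^{\pm1}\ell^2]\le CE_t\ell^2.\tag{16}
$$
In particular $\mathcal I\succeq cI$. Let $e(t)$ be $f(t)$ minus its average over the cell containing $t$. By R4, $Ee(T)^2\le C/K^2$.

**Lemma 2.** *$P(\hat S=S)\to1$, and $N^{-1}\sum_{i\le N}(\tilde\epsilon_i-\epsilon_i)^2=O_P(n^{-c})$.*

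*Proof.* Given the $T_i$, the rows of $\Delta X$ are independent $N(\Delta\mu_i,2R)$ vectors, and $\sum_i\|\Delta\mu_i\|\le C$. Apply Theorem 1 of Raskutti, Wainwright and Yu (2010) to the centered rows. The means contribute a matrix of bounded norm, so with probability tending to one,
$$
N^{-1/2}\|\Delta X\,b\|\ge c\|b\|-C\sqrt{(\log d)/N}\,\|b\|_1\quad\text{for all }b .
$$

The largest column norm of $\Delta X$ is $O_P(\sqrt N)$, and $\|\Delta f\|\le\int|f'|\le B$. Nemirovski's inequality (Dümbgen et al., 2010) states that $E\|\sum W_i\|_\infty^2\le C\log d\sum E\|W_i\|_\infty^2$ for independent centered vectors in $\mathbb R^d$. With R2, it gives $E\|\Delta X'\Delta\epsilon\|_\infty^2\le CN(\log d)^2$. Hence
$$N^{-1}\|\Delta X'(\Delta f+\Delta\epsilon)\|_\infty=o_P(\lambda_n).$$

Put $b=\tilde\beta-\beta$. The basic LASSO inequality (Bickel, Ritov and Tsybakov, 2009) now gives, with probability tending to one,
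$$\|b\|_1\le4\sqrt q\,\|b\|,\qquad N^{-1}\|\Delta X\,b\|^2\le\tfrac32\lambda_n\sqrt q\,\|b\|.$$
By (3), $\|b\|=O_P(\sqrt q\,\lambda_n)=O_P(n^{-c})$. Together with R4, this proves the first claim.

Let $\mathsf H$ be the projection onto the span of $X_S$ and the cell indicators. When $\hat S=S$, we have $\tilde\epsilon-\epsilon=(I-\mathsf H)e-\mathsf H\epsilon$. Given the covariates, $E\|\mathsf H\epsilon\|^2\le(q+K)\max_iv_i$. The second claim follows from (3) and (15). $\square$

From now on we replace $\hat S$ by $S$.

**Lemma 3.** *For each $\eta>0$, with probability tending to one,*
$$
E_t\big[(2\hat\omega-v\hat\omega^2)\ell^2\big]\ge(e^{-L^2/k}-\eta)\,E_t[\ell^2/v]
$$
*for all $t\in[0,1]$ and all affine functions $\ell$ of $x_S$. In these expectations $\hat\omega$ is held fixed.*

*Proof.* It suffices to prove the bound with $3\eta$ in place of $\eta$, for $\eta<1$. Put $\lambda^2=L^2/k$.

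*Step 1: a good weight exists.* Fix $t$ and standardize $X$ using $\mu(t)$ and the lower triangular Cholesky factor of $R$. This change of variables preserves $\mathcal V(k,S)$. Write $h(\cdot,t)=\bar h+Lh_0$, where $\bar h=E_th$, so that $h_0$ is centered and 1-Lipschitz. Take $g$ from Theorem 2 for $h_0$, with $\Lambda=L$, and set
$$\omega^*=\exp(-\bar h-Lg-\lambda^2/2).$$
Inequality (5), with $\alpha=-L$ and $\theta=\pm L$, gives
$$
E_t[v\omega^{*2}\ell^2]\le(1+\eta)E_t[\omega^*\ell^2],\qquad
E_t[\ell^2/v]\le(1+\eta)e^{\lambda^2}E_t[\omega^*\ell^2].
$$
Therefore
$$
E_t[(2\omega^*-v\omega^{*2})\ell^2]\ge(e^{-\lambda^2}-2\eta)\,E_t[\ell^2/v].\tag{17}
$$
For large $n$, we have $M^{-1}\le\omega^*\le M$ and $\omega^*\in\mathcal G_{r^*}(k_n,S)$, where $r^*$ depends only on $k$, $L$ and $\eta$.

*Step 2: uniform convergence.* Let $\Psi_t(\omega)=E_t[v\omega^2-2\omega]$. Let $\mathcal W$ be the set of functions in $\mathcal G_{4M^2}(k_n,S)$ with values in $[M^{-1},M]$. We claim that, with probability tending to one,
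$$
\max_I\ \sup_{t\in I}\ \sup_{\omega\in\mathcal W}|\hat\Psi_I(\omega)-\Psi_t(\omega)|\le C/M.\tag{18}
$$
With probability tending to one, every bin has $N_I\ge N/(2M^3)$. By Lemma 2, replacing $\tilde\epsilon_i$ by $\epsilon_i$ changes $\hat\Psi_I$ by $O_P(n^{-c})$, uniformly.

Put $r=4M^2$ and $D=\dim\mathcal V(k_n,S)\le2n/(\log n)^{10}$. The sets $\{P>0\}$ with $P\in\mathcal V(k_n,S)$ have VC dimension at most $D$. By Sauer's lemma, the level sets of functions in $\mathcal W$ pick out at most $(n+1)^{rD}2^{2^r}$ subsets of the sample.

Write $\omega$ and $\omega^2$ as integrals of indicators of level sets, and symmetrize. Given the bin counts, the expected largest deviation of $\hat\Psi_I$ from its mean is at most
$$CM^5\{(rD\log n+2^r)/N_I\}^{1/2}.$$
The sum of these bounds over the bins is $O((\log n)^{-11/8})=o(1/M)$.

It remains to compare the mean with $\Psi_t$. For $t,t'$ in one bin and any function $F(x)$ with $|F|\le1$,
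$$
\big|E_{t'}[F\min(\epsilon^2,M^3)]-E_t[Fv]\big|+|E_{t'}F-E_tF|\le C/M^3 .
$$
Indeed, the truncation costs at most $E_{t'}\epsilon^4/M^3$. Next, $|v(x,t')-v(x,t)|\le C|t-t'|\,v(x,t)$. Finally, the chi-square divergence between the two laws of $X$ is at most $C|t-t'|^2$. Since $\omega^2\le M^2$, this proves (18).

*Step 3: $\hat\omega$ competes with $\omega^*$ in every direction.* We use a switching argument of the kind found in multi-group learning (Tosh and Hsu, 2022).

The constant weight $1/M$ has $\hat\Psi_I\le M$, and every admissible weight has $\hat\Psi_I\ge-2M$. So the minimizer uses $\hat r\le3M^2$ thresholds.

Normalize $E_t\ell^2=1$ and let $s>0$. Consider the weight equal to $\omega^*$ on $\{\ell^2>s\}$ and to $\hat\omega$ elsewhere. It uses at most $\hat r+r^*+2$ thresholds, so it lies in $\mathcal W$ for large $n$. Put
$$\Xi=(v\hat\omega^2-2\hat\omega)-(v\omega^{*2}-2\omega^*).$$
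Optimality of $\hat\omega$ and (18) give
$$
E_t\big[\Xi\,1\{\ell^2>s\}\big]\le(r^*+2+2C)/M .
$$
Integrate over $0<s<\sqrt M$. For the remaining part of $\ell^2$, use $(E_t\Xi^2)^{1/2}\le CM^2$ and the Gaussian tail of $\ell$. We obtain
$$
E_t[\Xi\,\ell^2]\le(r^*+2+2C)M^{-1/2}+CM^2e^{-c\sqrt M}\to0,
$$
uniformly in $t$ and $\ell$. Combining this with (16) and (17) proves the lemma. $\square$

Now condition on the first $N$ observations, so that $\omega=\hat\omega$ is fixed. Sums below run over the other $n'=n-N$ observations.

Let $\tilde X=X_S-E(\omega X_S\mid\text{cell})/E(\omega\mid\text{cell})$. Let $\check X_i$ be $X_{i,S}$ minus the weighted sample mean of its cell. Define
$$
\Sigma=E[\omega\tilde X\tilde X'],\qquad \Omega=E[v\omega^2\tilde X\tilde X'],
$$
$$
\hat\Sigma=\frac1{n'}\sum_i\omega_i\check X_i\check X_i',\qquad\hat\Omega=\frac1{n'}\sum_iv_i\omega_i^2\check X_i\check X_i' .
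$$

**Lemma 4.** *The eigenvalues of $\Sigma$ and $\Omega$ lie between $cM^{-2}$ and $CM^6$, and $\|\hat\Sigma-\Sigma\|+\|\hat\Omega-\Omega\|=O_P(n^{-c})$. These bounds are uniform over the fixed weight function.*

*Proof.* Let $u$ be a unit vector. Given $T$, the variable $u'\tilde X$ is Gaussian, with variance in $[1/B,B]$ and mean at most $CM^2$ in absolute value. With (16), this gives the eigenvalue bounds.

By (15), we may replace $v$ by $\min(v,\bar v)$ with an error smaller than any power of $1/n$. The vectors $\sqrt\omega\,\tilde X$ and $\sqrt v\,\omega\tilde X$ then have sub-Gaussian norm $n^{o(1)}$. Their sample second moment matrices are therefore within $n^{o(1)}O_P(\sqrt{q/n})$ of $\Sigma$ and $\Omega$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40).

It remains to pass from $\tilde X_i$ to $\check X_i$. For a nonempty cell $J$ with $n_J$ observations, let $W_J=n_J^{-1/2}\sum_{T_i\in J}\omega_i\tilde X_i$. Given the cell labels, the $W_J$ are independent and centered, with sub-Gaussian norm at most $CM^3$. A net argument gives $\|\sum_JW_JW_J'\|=O_P(M^6(K+q))$. Hence
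$$
\sup_{\|u\|=1}\frac1{n'}\sum_i\omega_i\{u'(\tilde X_i-\check X_i)\}^2\le\frac M{n'}\Big\|\sum_JW_JW_J'\Big\|=O_P(n^{-c}).
$$
Replacing $\omega_i$ by $v_i\omega_i^2$ multiplies the left side by at most $M\bar v=n^{o(1)}$. The triangle inequality completes the proof. $\square$

### Proof of Theorem 3

Part (a) is contained in Lemma 2. Set $V_n=\hat\Sigma^{-1}\hat\Omega\hat\Sigma^{-1}$. By Lemma 4, its eigenvalues lie between $n^{-o(1)}$ and $n^{o(1)}$ with probability tending to one. The normal equations give
$$
\hat\beta_S-\beta_S=\hat\Sigma^{-1}\frac1{n'}\sum_i\omega_i\check X_i\{\epsilon_i+e(T_i)\}.
$$
The contribution of $e$ has norm at most
$$\|\hat\Sigma^{-1/2}\|\Big\{\frac1{n'}\sum_i\omega_ie(T_i)^2\Big\}^{1/2}=O_P(M/K)=O_P(n^{-2/3+o(1)}),$$
so it is negligible.

Let $\|a\|=1$. The noise contribution to $a'(\hat\beta_S-\beta_S)$ is $\sum_ic_i\epsilon_i$, where $c_i=\omega_ia'\hat\Sigma^{-1}\check X_i/n'$. With probability tending to one, $\max_i\|\check X_i\|^2\le C(q+\log n)$, and so
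$$
\sum_ic_i^2v_i=a'V_na/n'\ge n^{-1-o(1)},\qquad\max_ic_i^2v_i\le q\,n^{-2+o(1)} .
$$
By (3) and R2, Lyapunov's condition holds conditionally on the covariates and the first $N$ observations. Since $n'/n\to1$, this proves (b).

For (c), expanding $(\hat\Sigma-\hat\Omega)\hat\Omega^{-1}(\hat\Sigma-\hat\Omega)\succeq0$ gives $V_n^{-1}\succeq2\hat\Sigma-\hat\Omega$. Given $T=t$, the variable $u'\tilde X$ is an affine function of $X_S$. By Lemma 3 and (2), with probability tending to one, for all $u$,
$$
u'(2\Sigma-\Omega)u=\int_0^1E_t\big[(2\omega-v\omega^2)(u'\tilde X)^2\big]dt\ge(e^{-L^2/k}-\eta)\,u'\mathcal Iu .
$$
This holds for every small $\eta>0$. Lemma 4 and $\mathcal I\succeq cI$ now give $V_n^{-1}\succeq\{e^{-L^2/k}-o_P(1)\}\mathcal I$, which is (c).

By (b) and (c), the limiting truncated risk of $a'\hat\beta_S$ is at most
$$E\min(b,e^{L^2/k}Z^2)\le e^{L^2/k},\qquad Z\sim N(0,1).$$
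The sequence $P_n$ was arbitrary, so $\mathcal R^*\le e^{L^2/k}$. $\square$

### Proof of Corollary 1

Part (a) combines Theorems 1 and 3. In (b), both dimension conditions hold with $k=\lfloor\kappa\rfloor+1$.

For (c), if $\log d=o(\log n)$, then Theorem 3 applies to the same estimator for every fixed $k$, so $\mathcal R^*\le1$. Otherwise $d\ge n^c$ along a subsequence, for some $c>0$. The proof of Theorem 1 applies along that subsequence with any integer $k>1/c$, and gives $\mathcal R^*\ge e^{L^2/k}>1$. $\square$

## Literature Cited

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* **37**, 1705–1732.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Annals of Statistics* **10**, 1224–1233.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* **60**, 567–596.

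Cheng, G., Zhang, H. H. and Shang, Z. (2015). Sparse and efficient estimation for partial spline models with increasing dimension. *Annals of the Institute of Statistical Mathematics* **67**, 93–127. arXiv:1310.8633.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

De, A. and Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proceedings of the 46th ACM Symposium on Theory of Computing*.

Dümbgen, L., van de Geer, S., Veraar, M. and Wellner, J. A. (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly* **117**, 138–160.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* **49**, 1029–1054.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

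Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

Kane, D. M. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Annals of Probability* **45**, 1612–1679.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Annals of Statistics* **15**, 1548–1562.

Ma, Y., Chiou, J.-M. and Wang, N. (2006). Efficient semiparametric estimator for heteroscedastic partially linear models. *Biometrika* **93**, 75–84.

Ma, Y. and Zhu, L. (2013). Doubly robust and efficient estimators for heteroscedastic partially linear single-index models allowing high dimensional covariates. *Journal of the Royal Statistical Society, Series B* **75**, 305–322.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge University Press.

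Nualart, D. and Ortiz-Latorre, S. (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. *Stochastic Processes and their Applications* **118**, 614–628.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* **11**, 2241–2259.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, 285–319.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* **55**, 875–891.

Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *Proceedings of the 39th International Conference on Machine Learning*.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.

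Wagener, J. and Dette, H. (2013). The adaptive Lasso in high-dimensional sparse heteroscedastic models. *Mathematical Methods of Statistics* **22**, 137–154.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* **57**, 135–143.

Young, E. H. and Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. Preprint.

Zhou, J. and Zhang, Z. (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.
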